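# A Sharp Sample Size Analysis of Demixing in Mutual Contamination Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** To demix a mutual contamination model is to recover $L$ unknown base distributions from $M$ samples, each drawn from an unknown mixture of them. Katz-Samuels and Scott gave a consistent procedure for the case where the mixing matrix is fixed and invertible, every sample is large, and every base distribution has a region of support to itself. This paper asks how much data is needed when the samples may be numerous and as small as pairs, the mixing matrix may be nearly singular, and only a few unknown samples may be informative. We answer with one explicit function of the sample sizes and the mixing matrix, the *contrast*. A tuning-free estimator is consistent under joint irreducibility whenever the contrast diverges. Under the support condition it attains error $\varepsilon$ once the contrast at scale $\varepsilon^{-2}$ exceeds a constant. Matching lower bounds show that neither requirement can be weakened, for any $L$. For two base distributions and equal sample sizes, the lower bounds hold for each individual mixing matrix whose average row stays away from the vertices.

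## 1 Introduction

A mutual contamination model (Blanchard and Scott, 2014) describes $M$ independent samples

$$X^i_1,\dots,X^i_{n_i}\overset{i.i.d.}{\sim}\tilde P_i=\sum_{j=1}^L\pi_{i,j}P_j,\qquad i=1,\dots,M. \tag{1}$$

Both the *base distributions* $\mathbf P=(P_1,\dots,P_L)^T$ and the row-stochastic *mixing matrix* $\Pi=(\pi_{i,j})$ are unknown. The demixing problem is to estimate $\mathbf P$ up to a permutation. We call $(n_1,\dots,n_M,\Pi)$ the *design*. Throughout, $L\ge2$ is known and every $n_i\ge2$.

The main estimation theorem of Katz-Samuels and Scott (2016, Theorem 4) assumes that $M=L$, that $\Pi$ is fixed and invertible, and that no $\operatorname{supp}(P_j)\subseteq\mathbb R^d$ is covered by the other supports. It gives estimates that converge in probability, uniformly over a VC class, as $\min_i n_i\to\infty$.

Many designs are not of this kind. In a corpus of short texts, $M$ is large and the $n_i$ are small. If most texts have similar topic proportions, then $\Pi$ is nearly singular. The texts that distinguish two topics may also be few, and the learner is not told which they are.

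We show that these effects are captured by one condition. Write $\pi_i^T$ for the $i$th row of $\Pi$. Under the support condition, error $\varepsilon$ is attainable if, for every unit vector $v\in\mathbb R^L$, some nonempty set $I$ of samples satisfies

$$\sum_{i\in I}n_i\,(v^T\pi_i)^2\ \ge\ C\left[\frac1{\varepsilon^2}+|I|\log\Big(1+\frac{\sqrt M}{\varepsilon|I|}\Big)\right]. \tag{2}$$

The constant $C$ depends on neither $\varepsilon$ nor the design. The set $I$ may change with $v$ and is unknown to the estimator.

The paper has four contributions.

1. We prove that (2) is sufficient, with no further logarithm and no dependence on the condition number of $\Pi$.
2. We prove that the same estimator is consistent under joint irreducibility alone, provided (2) holds with $\varepsilon=1$ and $C\to\infty$.
3. We prove lower bounds that match both statements up to constants.
4. We introduce a way of ranking the samples that serves all directions $v$ at once.

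### 1.1 Notation

Write $[n]=\{1,\dots,n\}$. The standard basis of $\mathbb R^L$ is $e_1,\dots,e_L$, the coordinatewise negative part of a vector $b$ is $b^-\ge0$, and $\delta_x$ is the point mass at $x$.

The sample space $(\mathcal X,\mathcal C)$ is any countably generated measurable space. Fix a list $A_1,A_2,\dots$, with repetitions allowed, of an algebra that generates $\mathcal C$. On $\mathbb R^d$ we use the algebra generated by the rational open boxes. A finite signed measure $F$ is determined by the vector $(2^{-k/2}F(A_k))_k\in\ell^2$, and we identify the two. Thus $\langle F,G\rangle$ and $\|F\|$ are defined. Distributions, and differences of two distributions, have norm at most $1$. The operator $f\mapsto\langle F,f\rangle F$ is written $F\otimes F$. Set

$$\operatorname{neg}(F)=\Big(\sum_k2^{-k}\min\{F(A_k),0\}^2\Big)^{1/2}.$$

This function is $1$-Lipschitz and positively homogeneous. By the monotone class theorem it vanishes exactly on nonnegative measures.

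Let $\mathcal S\subseteq\mathcal C$ have VC dimension at most $V$, where $1\le V<\infty$. We assume that $\mathcal S$ is pointwise measurable, as are countable classes, open balls and open boxes. With $\|F\|_{\mathcal S}=\sup_{S\in\mathcal S}|F(S)|$, the loss is

$$\operatorname{err}(\mathbf Q,\mathbf P)=\min_{\sigma}\max_{l\in[L]}\|Q_l-P_{\sigma(l)}\|_{\mathcal S},$$

where $\sigma$ ranges over permutations of $[L]$. Constants may depend on the list $(A_k)$.

## 2 Related Work

Blanchard and Scott (2014) introduced joint irreducibility and proved consistency under a low-noise condition on $\Pi$. Katz-Samuels and Scott (2016), and the journal version by Katz-Samuels, Blanchard and Scott (2019), replaced low noise by full rank. These two papers are the closest to ours. Their finite sample analysis keeps $\Pi$ fixed, requires every sample to grow, and uses the support condition to propagate the $\sqrt{\log n/n}$ bound of Scott (2015). Kanamori, Hirose and Yamamoto (2026) study (1) under a different identifying assumption, marginal independence.

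### 2.1 Topic Models and Grouped Observations

It is known that pairs of observations can suffice. Arora, Ge and Moitra (2012) show this for separable topic models on a finite vocabulary. Vandermeulen and Scott (2019) and Ritchie, Vandermeulen and Scott (2020) show it for jointly irreducible components when each group comes from a single component.

Bing, Bunea and Wegkamp (2020) and Ke and Wang (2024) obtain near-optimal rates for finite vocabularies. Fan, Ke and Shi (2026) obtain the minimax rate for smooth base densities in (1) with comparable sample sizes. These optimal rates depend on the design through the total number of observations, so they do not describe what happens as $\Pi$ approaches rank deficiency. Those papers do treat large vocabularies, density loss and growing $L$, which we do not.

### 2.2 Subspace Estimation and Sparse Detection

Two special cases of (2) have known Gaussian analogues. The choice $I=[M]$ corresponds to the singular subspace rate of Cai and Zhang (2018). For $\varepsilon=1$, the right side has the order of the squared separation needed to detect an $|I|$-sparse vector in $\mathbb R^M$ (Baraud, 2002; Collier, Comminges and Tsybakov, 2017). We know of no earlier demixing result with the joint dependence on $\varepsilon$ and $|I|$ in (2).

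Several of our tools are borrowed. Ridge leverage scores with the ridge set by the spectral tail are due to Cohen, Musco and Musco (2017), and backward deletion is standard in subset selection (Avron and Boutsidis, 2013). Using one part of the data as an instrument for another is an idea from econometrics (Angrist and Krueger, 1995). Our choice of scale is in the spirit of Lepski (1991). Volume maximization is a standard way to find vertices (Winter, 1999; Huang, Fu and Sidiropoulos, 2016). The lower bound uses permutation mixtures, studied systematically by Han and Niles-Weed (2024), and an integration by parts associated with Lions and Villani (1995). We prove the versions of these tools that we need.

## 3 Necessary Conditions

Full column rank of $\Pi$ means that no hyperplane through the origin contains all the $\pi_i$. The following quantity measures how visibly the design escapes each such hyperplane.

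**Definition 1.** For $t\ge1$, let $\psi_t(s)=t+s\log(1+\sqrt{Mt}/s)$. The *contrast* of a design at scale $t$ is

$$\Lambda(t)=\min_{\|v\|_2=1}\ \max_{\emptyset\ne I\subseteq[M]}\ \frac{\sum_{i\in I}n_i(v^T\pi_i)^2}{\psi_t(|I|)}.$$

Condition (2) says that $\Lambda(\varepsilon^{-2})\ge C$. The function $\psi_t(s)$ increases in $s$, while $\psi_t(s)/s$ decreases. Moreover,

$$\psi_t(s)\le t+\sqrt{Mt},\qquad \psi_{Kt}(s)\le K\psi_t(s)\quad\text{for }K\ge1. \tag{3}$$

The lower bound concerns the following designs. Take $M_0\ge2$, $n\ge2$ and any $p\in[0,1]^{M_0}$ with mean $\bar p\in(0,1)$. Put $p_*=\min(\bar p,1-\bar p)$. The design $\mathcal D(p,n)$ has $M=(L-1)M_0$ samples of size $n$. Its rows are $p_ie_1+(1-p_i)e_2$ for $i\in[M_0]$, together with $M_0$ copies of each of $e_3,\dots,e_L$. When $L=2$, every full-rank design with equal sample sizes has this form.

The hard base distributions have finite support. Fix $L+4$ points of $\mathcal X$, labelled $1,\dots,L+4$. Assume that each is isolated from the others by some member of $\mathcal S$ and by some $A_k$, as is the case for balls in $\mathbb R^d$. Given $0<a\le p_*/3$ and $\theta\in\mathbb R$, define

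$$P_0=\frac{1-a}4\sum_{x=1}^4\delta_x+a\bar p\,\delta_5+a(1-\bar p)\,\delta_6,\qquad D_\theta=a\Big(\delta_5-\delta_6+\frac14\sum_{x=1}^4\cos\big(\theta-\tfrac{x\pi}2\big)\delta_x\Big).$$

Let $\mathbf P^\theta$ consist of

$$P_1^\theta=P_0+(1-\bar p)D_\theta,\qquad P_2^\theta=P_0-\bar pD_\theta,\qquad P_l^\theta=\delta_{l+4}\quad(l\ge3).$$

These are probability distributions. The point $l+4$ has mass at least $a$ under $P^\theta_l$ and mass zero under the others.

An estimator is *symmetric* if reordering the samples does not change the law of its output. Any estimator becomes symmetric if the samples are shuffled first.

**Theorem 1.** *There is $c_L>0$, depending only on $L$, with the following property. Suppose that the design is $\mathcal D(p,n)$, that $\varepsilon\in(0,1]$ and $0<a\le p_*/3$, and that $a\,\Lambda(\varepsilon^{-2})\le c_Lp_*$. Then every symmetric estimator $\widehat{\mathbf Q}$, even one that depends on $p$, $n$ and $a$, satisfies*

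$$\frac1{2\pi}\int_0^{2\pi}\Pr\nolimits_\theta\Big(\operatorname{err}(\widehat{\mathbf Q},\mathbf P^\theta)\ge\frac{a\varepsilon}{36}\Big)\,d\theta\ \ge\ \frac14 .$$

By shuffling, an arbitrary estimator obeys the same bound for some ordering of the rows of $\Pi$.

*Proof sketch.* We reveal the rows of the most atypical samples and deal the other rows into about $\varepsilon^{-2}$ balanced groups. Rows are then shuffled within each group. A second moment bound shows that each group carries only a small constant amount of Fisher information about $\theta$, on average over $\theta$. Hence $\theta$ and $\theta+\varepsilon$ cannot be told apart. The full proof is in Section 7.2. ∎

## 4 Sufficient Conditions

We keep the labels of Katz-Samuels and Scott (2016) for their two conditions on $\mathbf P$, and add a quantitative form of the second.

**(A′)** $P_1,\dots,P_L$ are *jointly irreducible*: if $b^T\mathbf P$ is a distribution, then $b\ge0$.

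**(A″)** $\mathcal X=\mathbb R^d$, and $\operatorname{supp}(P_j)\not\subseteq\bigcup_{l\ne j}\operatorname{supp}(P_l)$ for every $j$.

**(A$_\alpha$)** For every $j$ there is a $k$ such that $2^{-k/2}P_j(A_k)\ge\alpha$ and $P_l(A_k)=0$ for all $l\ne j$.

Condition **(A″)** implies **(A$_\alpha$)** for some $\alpha>0$: take a small rational box around a point that belongs only to $\operatorname{supp}(P_j)$. In turn, **(A$_\alpha$)** implies **(A′)**. Condition **(A′)** also allows the $P_j$ to share one support.

Along a sequence of designs, our only requirement for consistency is

**(B\*)** $\Lambda(1)\to\infty$.

Two examples show what the contrast measures.

**Using all samples.** Let $\lambda_0$ be the smallest eigenvalue of $\sum_in_i\pi_i\pi_i^T$. Taking $I=[M]$ and using (3) gives

$$\Lambda(t)\ge\frac{\lambda_0}{t+\sqrt{Mt}}. \tag{4}$$

So **(B\*)** holds if $\lambda_0/\sqrt M\to\infty$. This covers a fixed $\Pi$ of full column rank with $\min_in_i\to\infty$. It also covers $n_i=2$ and $M\to\infty$ with $\Pi^T\Pi/M$ well conditioned.

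**A hidden minority.** Let $L=2$ and $n_i=n$. Suppose that $\pi_{i,1}=1/2+h$ for $s\le M/2$ unknown samples, and $\pi_{i,1}=1/2$ for the rest. By Lemma 3 below and the monotonicity of $\psi_t(s)$ and $\psi_t(s)/s$, the contrast equals $snh^2/\psi_t(s)$ up to absolute constants.

With $n=2$ and $s=M/2$, condition **(B\*)** reads $h\gg M^{-1/4}$. With $s=1$ and $h=1/2$, it reads $n\gg\log M$, whereas (4) would ask for $n\gg\sqrt M$. The choice of $I$ can therefore matter exponentially.

## 5 Estimation

The estimator, RankDemix, has three steps. It ranks the samples, estimates $\mathcal V=\operatorname{span}(P_1,\dots,P_L)$ with weights determined by the ranks, and then locates the base distributions in the estimated span. We assume **(A′)** from here on. By Lemma 1, $\dim\mathcal V=L$ and

$$\beta:=\min_{\|b\|_2=1}\|b^T\mathbf P\|>0 .$$

Let $m_i=\lfloor(n_i+1)/3\rfloor$, so that $m_i\ge n_i/4$. From sample $i$ take three disjoint blocks of sizes $m_i-1$, $m_i$ and $m_i$. Let $U_i$, $Y_i$ and $W_i$ be the sums of the point masses in these blocks, each divided by $\sqrt{m_i}$. An empty block gives $U_i=0$. All three approximate

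$$\mu_i=\sqrt{m_i}\,\tilde P_i\in\mathcal V.$$

The vectors $Y_i-\mu_i$ and $W_i-\mu_i$ are centered, and their expected squared norms are at most $1$.

### 5.1 The Rank Algorithm

> **Algorithm 1: Rank$(U_1,\dots,U_M)$**
>
> Start with $J=[M]$. For $j=M,M-1,\dots,1$:
> 1. Set $\Sigma_j=\sum_{i\in J}U_i\otimes U_i$.
> 2. Let $\rho_j$ be $1$ plus the sum of all eigenvalues of $\Sigma_j$ except the $L$ largest.
> 3. Give rank $j$ to the first $i\in J$ that minimizes $\langle U_i,(\Sigma_j+\rho_j\mathrm{Id})^{-1}U_i\rangle$, and delete it from $J$.

Relabel the samples by rank. With $\ell_x=2+\log(M/x)$ for $0<x\le M$, define for $t>0$

$$w_j(t)=\min\Big\{1,\ (t/j)^{3/4}+\frac{(t/j)^{1/2}}{\ell_j}\Big\},\qquad \lambda(t)=\min_{u\in\mathcal V,\ \|u\|=1}\ \sum_{j=1}^Mw_j(t)\langle u,\mu_j\rangle^2 .$$

The squared weights sum to at most $6t$, so they admit about as much noise as $t$ samples would. The next result shows that they still retain the signal in every direction.

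**Proposition 1.** *Let $t\ge1$, $\delta\in(0,1)$ and $B=10+2\log(2\cdot5^L/\delta)$. With probability at least $1-\delta$,*

$$\lambda(t)\ \ge\ \Big(\frac{\beta^2\Lambda(t)}{528L}-2B\Big)\,t .$$

*Proof sketch.* The scores in step 3 sum to at most $L+1$. Hence, in every direction, the deleted sample carries at most a constant multiple of the average signal of the samples still present, up to noise of order $\ell_j$. A strong sample can therefore receive a small weight only if enough signal is ranked ahead of it. ∎

### 5.2 The Span Algorithm

Write $\operatorname{sv}_L(H)$ for the $L$th largest singular value of an operator $H$.

> **Algorithm 2: Span$(Y_1,\dots,Y_M,W_1,\dots,W_M)$**
>
> 1. For $t\in\{1,2,4,\dots\}$, set $\Gamma_t=t\,\mathrm{Id}+\sum_jw_j(t)^2\,Y_j\otimes Y_j$ and $g_j(t)=w_j(t)\Gamma_t^{-1/2}Y_j$.
> 2. Define the operator $H_tf=\sum_j\langle g_j(t),f\rangle W_j$.
> 3. Let $\hat t$ be the largest such $t$ with $\operatorname{sv}_L(H_t)\ge\sqrt t$.
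> 4. Return $\eta=\hat t^{-1/2}$ and the span $\widehat{\mathcal V}$ of the top $L$ left singular vectors of $H_{\hat t}$.

Only finitely many $t$ pass the test in step 3, because $\|H_t\|\le t^{-1/2}\sum_j\|Y_j\|\|W_j\|$. The elements of $\widehat{\mathcal V}$ are linear combinations of the $W_j$, and so are signed measures.

If $\Pi$ has full column rank, Lemma 2 gives a unique $t^*>0$ with $\lambda(t^*)=t^*$. This number acts as an effective sample size.

**Proposition 2.** *Let $\Pi$ have full column rank and let $\delta\in(0,1)$. There are $c=c(L,\delta)>0$ and $Z=Z(L,V,\delta)\ge1$ such that the following holds. Condition on the first blocks and suppose that $t^*\ge1/c$. With conditional probability at least $1-3\delta$, we have $\hat t\ge ct^*/2$, and there is a linear map $T:\widehat{\mathcal V}\to\mathcal V$ such that*

$$(TF)(\mathcal X)=F(\mathcal X),\qquad \max\{\|F-TF\|,\ \|F-TF\|_{\mathcal S}\}\le Z\eta\|F\|\qquad\text{for all }F\in\widehat{\mathcal V}. \tag{5}$$

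*Proof sketch.* Given the first two blocks, the mean of $H_t$ has range in $\mathcal V$. The normalization by $\Gamma_t$ keeps the noise of constant order, however large the strongest direction is. The test passes when $t\ll t^*$ and fails when $t\gg t^*$. ∎

### 5.3 The Vertex Algorithm

Let $\operatorname{vol}(Q_1,\dots,Q_L)$ be the square root of the Gram determinant of $Q_1,\dots,Q_L$.

> **Algorithm 3: Vertex$(\widehat{\mathcal V},\eta)$**
>
> Among $Q_1,\dots,Q_L\in\widehat{\mathcal V}$ with $Q_l(\mathcal X)=1$ for all $l$, return a maximizer of
> $$\log\operatorname{vol}(Q_1,\dots,Q_L)-\eta^{-1}\sum_{l=1}^L\operatorname{neg}(Q_l)^2.$$

Its analysis uses constants $\tau\ge0$ and $\chi\in(0,1]$ such that

$$\operatorname{neg}(b^T\mathbf P)\ge\chi\|b^-\|_1\qquad\text{whenever }\textstyle\sum_jb_j=1\text{ and }\|b^-\|_1\ge\tau. \tag{6}$$

By Lemma 1, condition **(A′)** provides such a $\chi$ for every $\tau>0$, and **(A$_\alpha$)** provides one for $\tau=0$.

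**Proposition 3.** *Suppose that (5) and (6) hold with $Z\ge1$ and $\tau\le1/(80L)$. There are $\eta_0,C_0>0$, depending only on $L$, $Z$ and $\chi$, such that if $\eta\le\eta_0$, then a maximizer exists and every maximizer $\mathbf Q$ satisfies $\operatorname{err}(\mathbf Q,\mathbf P)\le9L\tau+C_0\eta$.*

*Proof sketch.* The penalty forces the coefficients of the $TQ_l$ to form a nearly stochastic matrix. The volume term forces its determinant to be near $\pm1$. Such a matrix is near a permutation matrix. ∎

Full proofs of Propositions 1–3 are in Section 7.3.

### 5.4 The Main Result

RankDemix runs Algorithms 1–3 in turn. If no $t$ passes the test or no maximizer exists, it returns arbitrary distributions. It takes only the data and $L$ as input.

**Theorem 2.** *Let $\widehat{\mathbf Q}$ be the output of RankDemix, and let $\delta\in(0,1)$.*

*(i) Suppose that $\mathbf P$ satisfies **(A′)**, and let $\varepsilon>0$. There is $C=C(\mathbf P,V,\varepsilon,\delta)$ such that, for every design with $\Lambda(1)\ge C$,*

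$$\Pr\big(\operatorname{err}(\widehat{\mathbf Q},\mathbf P)\le\varepsilon\big)\ge1-\delta .$$

*In particular, RankDemix is consistent under **(A′)** and **(B\*)**.*

*(ii) For every $\alpha>0$ there is $C=C(L,\alpha,V,\delta)$ such that the same inequality holds for every $\mathbf P$ satisfying **(A$_\alpha$)**, every $\varepsilon\in(0,1]$, and every design with $\Lambda(\varepsilon^{-2})\ge C$.*

*Proof.* For (i), take $t=1$ and $\tau=\min\{\varepsilon/(18L),1/(80L)\}$, with $\chi$ from Lemma 1. For (ii), take $t=\varepsilon^{-2}$, $\tau=0$ and $\chi=\alpha/\sqrt L$; Lemma 1 also gives $\beta\ge\alpha$. Apply Propositions 1 and 2 with $\delta/4$ in place of $\delta$.

Let $K\ge\max(1,1/c)$. If $C$ is large enough in terms of $K,L,\delta$ and the lower bound on $\beta$, Proposition 1 gives $\lambda(t)\ge Kt$. Since $\lambda$ is nondecreasing, $\lambda(Kt)\ge Kt$, and so $t^*\ge Kt$ by Lemma 2. Proposition 2 then gives (5) with $\eta\le(cKt/2)^{-1/2}$. The total failure probability is at most $\delta$.

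Choose $K$ so large that $\eta\le\eta_0$ and $C_0\eta\le\varepsilon/2$. In (ii) this choice does not depend on $\varepsilon$, because $t^{-1/2}=\varepsilon\le1$. Proposition 3 gives $\operatorname{err}(\widehat{\mathbf Q},\mathbf P)\le\varepsilon$. ∎

**Corollary 1.** *Suppose that $\lambda_0/\sqrt M\to\infty$. Under **(A′)**, RankDemix is consistent. Under **(A″)**,*

$$\operatorname{err}(\widehat{\mathbf Q},\mathbf P)=O_P\big(\lambda_0^{-1/2}+\sqrt M/\lambda_0\big).$$

*Proof.* Consistency follows from (4). For the rate, take $\varepsilon=K(\lambda_0^{-1/2}+\sqrt M/\lambda_0)$ with $K\ge1$. Eventually $\varepsilon\le1$, and (4) gives $\Lambda(\varepsilon^{-2})\ge K/2$. ∎

For a fixed invertible $\Pi$, this recovers Theorem 4 of Katz-Samuels and Scott (2016) under the weaker condition **(A′)**. Under their condition **(A″)** it gives the rate $(\min_in_i)^{-1/2}$.

Theorems 1 and 2 together characterize when demixing is possible for the designs of Section 3.

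**Corollary 2.** *Fix $p_0>0$. In the setting of Section 3, consider symmetric estimators and designs $\mathcal D(p,n)$ with $p_*\ge p_0$.*

*(a) Along a sequence of designs, there is an estimator that is uniformly consistent over **(A$_\alpha$)** for every $\alpha>0$ if and only if **(B\*)** holds. If $\bar p$ is constant along the sequence, **(B\*)** is also necessary and sufficient for some estimator to be consistent at every jointly irreducible $\mathbf P$.*

*(b) For every sufficiently small $\alpha$ there are $c',C,\varepsilon_0>0$, independent of the design, such that the following holds for $\varepsilon\le\varepsilon_0$. If $\Lambda(\varepsilon^{-2})\ge C$, then RankDemix has error at most $\varepsilon$ with probability at least $9/10$ under **(A$_\alpha$)**. If $\Lambda(\varepsilon^{-2})\le c'$, then every estimator has error at least $\varepsilon$ with probability at least $1/4$ at some $\mathbf P$ satisfying **(A$_\alpha$)**.*

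*Proof.* Sufficiency is Theorem 2, applied after shuffling the samples. For necessity, note that $\mathbf P^\theta$ satisfies **(A$_\alpha$)** with $\alpha=c_0a$, where $c_0>0$ depends only on the sets $A_k$ that isolate the chosen points.

For (a), suppose that $\Lambda(1)\le K$ along a subsequence. Apply Theorem 1 with $\varepsilon=1$ and $a=p_0\min(1/3,c_L/K)$. This rules out uniform consistency. If $\bar p$ is constant, the family $\mathbf P^\theta$ does not change along the subsequence, and dominated convergence rules out consistency at every $\theta$.

For (b), let $a=\alpha/c_0\le p_0/3$ and $\varepsilon_0=a/36$. Apply Theorem 1 with $\varepsilon'=36\varepsilon/a$. Its hypothesis holds for small $c'$, since (3) gives $\Lambda(\varepsilon'^{-2})\le(36/a)^2\Lambda(\varepsilon^{-2})$. ∎

## 6 Discussion

The two terms in (2) have different sources. The term $\varepsilon^{-2}$ is the usual price of estimating a probability. The second term is the price of not knowing which row belongs to which sample. In the hidden minority example, the necessary and sufficient amount of data is, up to constants,

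$$snh^2\ \asymp\ \varepsilon^{-2}+s\log\big(1+\sqrt M/(\varepsilon s)\big).$$

Theorem 2 applies to every design, while Theorem 1 applies to the designs $\mathcal D(p,n)$. For $L=2$, these include all equal-size designs whose average row stays away from the vertices. For $L\ge3$ or unequal sample sizes, Theorem 1 shows that (2) cannot be weakened as a general condition, but we do not claim that it is necessary for each individual design.

We have not optimized the dependence on $L$, $\alpha$ or $\delta$. Algorithm 3 is a nonconvex problem in $L(L-1)$ variables, and we make no claim about its running time.

## 7 Appendix

### 7.1 General Lemmas

Lemma 1 turns the conditions on $\mathbf P$ into numerical constants.

**Lemma 1.** *Under **(A′)**, we have $\beta>0$, and for every $\tau>0$ there is $\chi\in(0,1]$ satisfying (6). Under **(A$_\alpha$)**, we have $\beta\ge\alpha$, and (6) holds with $\tau=0$ and $\chi=\alpha/\sqrt L$.*

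*Proof.* Assume **(A′)**. If $b^T\mathbf P=0$, then $(e_1+rb)^T\mathbf P=P_1$ for every real $r$. So $e_1+rb\ge0$ for every $r$, which forces $b=0$. Hence $\beta>0$.

The set $\{b:\|b^-\|_1=1,\ 0\le\sum_jb_j\le1/\tau\}$ is compact. If $\operatorname{neg}(b^T\mathbf P)=0$ at one of its points, then $b^T\mathbf P$ is a nonzero nonnegative measure, and normalizing it contradicts **(A′)**. So $\operatorname{neg}(b^T\mathbf P)$ has a positive minimum on this set. Homogeneity gives (6).

Under **(A$_\alpha$)**, the sets attached to different $j$ are distinct. The coordinate of $b^T\mathbf P$ at the $j$th set is $b_j$ times a number that is at least $\alpha$. Thus $\|b^T\mathbf P\|\ge\alpha\|b\|_2$ and $\operatorname{neg}(b^T\mathbf P)\ge\alpha\|b^-\|_2\ge\alpha\|b^-\|_1/\sqrt L$. ∎

Lemma 2 collects the properties of the weights.

**Lemma 2.**

1. *$w_j(t)=1$ for $j\le t$. If $t\le r\le M$, then $w_j(t)\ge\sqrt{t/r}/\ell_r$ for all $j\le r$.*
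2. *$\sum_jw_j(t)^2\le6t$.*
3. *The function $\lambda$ is nondecreasing. If $\Pi$ has full column rank, there is a unique $t^*>0$ with $\lambda(t^*)=t^*$. Moreover, $\lambda(t)/t\ge(t^*/t)^{1/4}$ for $t\le t^*$, and $\lambda(t)/t\le(t^*/t)^{1/4}$ for $t\ge t^*$.*

*Proof.* The derivative of $\sqrt x\,\ell_x$ is $(\ell_x/2-1)/\sqrt x\ge0$ on $(0,M]$. This gives statement 1. It also gives

$$\sum_j\frac1{j\ell_j^2}\le\int_0^M\frac{dx}{x\ell_x^2}=\frac12.$$

Similarly, $\sum_j\min\{1,(t/j)^{3/2}\}\le\int_0^\infty\min\{1,(t/x)^{3/2}\}\,dx=3t$. By the triangle inequality, $\sum_jw_j(t)^2\le(\sqrt3+\sqrt{1/2})^2t\le6t$.

For $t\le t'$ we have $w_j(t)\le w_j(t')\le(t'/t)^{3/4}w_j(t)$, and the same inequalities pass to $\lambda$. So $\lambda$ is continuous and nondecreasing, and $\lambda(t)/t^{3/4}$ is nonincreasing. Full column rank makes $\lambda$ positive. Statement 3 follows. ∎

We use two standard facts. The first is a consequence of Ky Fan's maximum principle: for any vectors $F_i$,

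$$\text{the eigenvalues of }\textstyle\sum_iF_i\otimes F_i\text{ beyond the }L\text{ largest sum to at most }\sum_i\operatorname{dist}(F_i,\mathcal V)^2. \tag{7}$$

The second is the weighted VC inequality. There is an absolute constant $K_0$ such that, for finitely many independent $X_r$ and real numbers $c_r$,

$$\mathbb E\sup_{S\in\mathcal S}\Big|\sum_rc_r\big(\mathbf 1_{\{X_r\in S\}}-\Pr(X_r\in S)\big)\Big|\le K_0\sqrt V\Big(\sum_rc_r^2\Big)^{1/2}. \tag{8}$$

It follows from symmetrization, Dudley's entropy bound, and the covering bound for VC classes applied to the probability measure proportional to $\sum_rc_r^2\delta_{X_r}$ (van der Vaart and Wellner, 1996, Lemma 2.3.6, Corollary 2.2.8 and Theorem 2.6.4).

### 7.2 Necessary Conditions

In this subsection $d_i=p_i-\bar p$, and $\psi^0_t$ denotes $\psi_t$ with $M_0$ in place of $M$. Note that $\psi_t^0\le\psi_t\le\sqrt L\,\psi_t^0$.

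#### 7.2.1 Lemmas

Lemma 3 computes the contrast of $\mathcal D(p,n)$.

**Lemma 3.** *Let $\Lambda_0(t)=\max_{\emptyset\ne I\subseteq[M_0]}n\sum_{i\in I}d_i^2/\psi_t^0(|I|)$. Then*

$$\frac{\Lambda_0(t)}{36L^{3/2}}\le\Lambda(t)\le2\Lambda_0(t).$$

*Proof.* For the upper bound, take $v$ proportional to $(1-\bar p,-\bar p,0,\dots,0)$, a vector of squared length at least $1/2$.

For the lower bound, define a norm on $\mathbb R^{M_0}$ by $N(y)^2=\max_In\sum_{i\in I}y_i^2/\psi_t^0(|I|)$. It is monotone in each $|y_i|$ and invariant under permutations. Averaging over permutations gives $N(\bar y\mathbf 1)\le N(y)$, where $\bar y$ is the mean of $y$.

Suppose first that $v_1^2+v_2^2=1$, and put $y_i=v_1p_i+v_2(1-p_i)$. If $|v_1-v_2|\ge1/3$, then $y-\bar y\mathbf 1=(v_1-v_2)d$ gives $N(d)\le6N(y)$. Otherwise $|y_i|\ge1/\sqrt2-1/3\ge|d_i|/3$ for all $i$, and the same bound holds.

Now let $v\in\mathbb R^L$ be any unit vector. If $v_1^2+v_2^2\ge1/2$, some set of mixed samples attains a ratio of at least $\Lambda_0(t)/72$ with denominator $\psi_t^0$. Otherwise $v_l^2\ge1/(2L)$ for some $l\ge3$. Since $|d_i|\le1$, some set of samples with row $e_l$ then attains at least $\Lambda_0(t)/(2L)$. Both ratios are at least $\Lambda_0(t)/(36L)$. Replacing $\psi^0_t$ by $\psi_t$ costs at most a factor $\sqrt L$. ∎

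Lemma 4 controls the second moment of a shuffled group.

**Lemma 4.** *Let $m\ge2$, let $x\in\mathbb R^m$, and let $\sigma$ be a uniform permutation of $[m]$. Then*

$$\mathbb E\exp\Big(\sum_ix_ix_{\sigma(i)}\Big)\le\exp\Big(\frac1m\Big(\sum_ix_i\Big)^2+\frac e{2m}\Big(\sum_i(e^{8x_i^2}-1)\Big)^2\Big).$$

*Proof.* Independently of $\sigma$, draw independent uniform signs $\xi_i$, and then a uniform permutation $\rho$ of $\{i:\xi_i=-1\}$, extended by the identity. The permutation $\sigma'=\sigma\circ\rho$ is uniform and independent of the signs.

Given $\xi_i=-1$, we have $\rho(i)=i$ with some probability $q\le3/4$, since with probability at least $1/2$ another sign is negative. Otherwise $\rho(i)$ is uniform on the remaining indices. With $\bar x$ the mean of $x$, it follows that

$$\mathbb E[\xi_ix_{\sigma'(i)}\mid\sigma]=c_m(x_{\sigma(i)}-\bar x),\qquad c_m=\frac{(1-q)m}{2(m-1)}\ge\frac18 .$$

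Apply Jensen's inequality given $\sigma$, and then average over the signs given $\sigma'$. This yields

$$\mathbb E\exp\Big(\sum_ix_ix_{\sigma(i)}\Big)\le e^{m\bar x^2}\,\mathbb E\prod_i(1+h_{i,\sigma'(i)}),\qquad h_{i,j}=\cosh(8x_ix_j)-1\ge0.$$

Expand the product. A given partial matching of size $k$ is contained in $\sigma'$ with probability $(m-k)!/m!\le(e/m)^k$. So the last expectation is at most

$$\sum_k\frac{(e/m)^k}{k!}\Big(\sum_{i,j}h_{i,j}\Big)^k=\exp\Big(\frac em\sum_{i,j}h_{i,j}\Big).$$

Finally, $\cosh u-1\le u^2e^{|u|}/2$, and $ue^{u/2}\le e^u-1$ for $u\ge0$. Therefore

$$h_{i,j}\le32x_i^2x_j^2e^{4x_i^2+4x_j^2}\le\tfrac12(e^{8x_i^2}-1)(e^{8x_j^2}-1).\qquad∎$$

Lemma 5 constructs the groups.

**Lemma 5.** *Let $t\ge1$ and $\gamma>0$. Suppose that $x\in\mathbb R^{M_0}$ satisfies $\sum_ix_i=0$ and $\sum_{i\in I}x_i^2\le\gamma\psi_t^0(|I|)$ for all nonempty $I$. Put $f_i=e^{x_i^2/(4\gamma)}-1$. Then $[M_0]$ can be partitioned into a set $J$ with $\sum_{i\in J}x_i^2\le4\gamma t$ and at most $2t$ groups, such that every group $G$ satisfies*

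$$|G|\ge2,\qquad\Big(\sum_{i\in G}x_i\Big)^2\le144\gamma|G|,\qquad\sum_{i\in G}f_i\le18\sqrt{|G|}.$$

*Proof.* If $t>M_0/8$, take $J=[M_0]$, since $\psi_t^0(M_0)\le(1+\sqrt8)t\le4t$. Otherwise put $R=\sqrt{M_0/t}\ge\sqrt8$ and $\ell=\log(1+R)\ge1$.

**Step 1: the set $J$.** Since $1+Rt/s\le(1+R)(1+t/s)$, we have $\psi^0_t(s)\le2t+s\ell$. Let $J=\{i:x_i^2>2\gamma\ell\}$. Then

$$\sum_Jx_i^2\le2\gamma t+\gamma\ell|J|\le2\gamma t+\tfrac12\sum_Jx_i^2.$$

Hence $\sum_Jx_i^2\le4\gamma t$. By the definition of $J$, this gives $|J|\le2t\le M_0/4$ and $\sum_J|x_i|\le2t\sqrt{2\gamma\ell}$.

**Step 2: the sum of the $f_i$ outside $J$.** For $i\notin J$ we have $f_i\le e^{\ell/2}-1\le R$. The $j$th largest $x_i^2$ outside $J$ is at most $\gamma\psi_t^0(j)/j=\gamma(t/j+\log(1+Rt/j))$. We sum over three ranges.

- The terms with $j\le t$ contribute at most $Rt$.
- For $t<j\le Rt$, the $j$th term is at most $(2eRt/j)^{1/4}$. These contribute at most $\frac43(2e)^{1/4}Rt\le3Rt$.
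- For $j>Rt$, the exponent is below $1$, so $f_i\le x_i^2/(2\gamma)$. These contribute at most $\psi_t^0(M_0)/2\le Rt$.

Thus $\sum_{i\notin J}f_i\le5Rt$.

**Step 3: dealing.** Sort the indices outside $J$ by the signed value of $x_i$, and deal them cyclically into $\lceil t\rceil\le2t$ groups. Every group has $|G|\ge3R^2/8-1\ge R^2/4\ge2$.

For a finite sequence padded with zeros on both sides, the sums over two residue classes differ by at most the total variation of the sequence. So each class sum is within the total variation of the average class sum. In the sorted order, $x_i$ is monotone, and $f_i\ge0$ first decreases and then increases. Each of these padded sequences has total variation at most four times its largest absolute value. Hence

$$\sum_Gf_i\le5R+4R\le18\sqrt{|G|}.$$

Since $\sum_{i\notin J}x_i=-\sum_Jx_i$, we also get $|\sum_Gx_i|\le(2+4)\sqrt{2\gamma\ell}$. The square of this is $72\gamma\ell$, and $\ell\le R\le2|G|$. ∎

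#### 7.2.2 Proof of Theorem 1

Put $t=\varepsilon^{-2}$, $\kappa=3a/p_*\le1$ and $x_i=\sqrt{\kappa n}\,d_i$. By Lemma 3, the hypothesis of Lemma 5 holds with $\gamma=108L^{3/2}c_L$. We will choose $c_L$ so that $\gamma\le1/32$ is a small absolute constant.

Take the partition from Lemma 5, and permute the rows uniformly and independently within each group. This does not change the law of a symmetric estimator. The groups and the samples in $J$ are independent, so their Fisher informations about $\theta$ add. The samples with rows $e_3,\dots,e_L$ contribute nothing. Write $\operatorname{av}$ for the average over $\theta\in[0,2\pi]$, and primes for derivatives in $\theta$.

**Step 1: the samples in $J$.** We have $\tilde P_i=P_0+d_iD_\theta$. Only the masses of the points $1,\dots,4$ depend on $\theta$, and each is at least $(1-2a)/4\ge1/6$. The Fisher information of sample $i$ is therefore at most

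$$6nd_i^2\sum_{x=1}^4D_\theta'(x)^2=\tfrac34na^2d_i^2\le x_i^2.$$

So $J$ contributes at most $4\gamma t$.

**Step 2: the second moment of a group.** Fix a group $G$. Let $\mathbb E_0$ denote expectation when all its observations have law $P_0$. The likelihood ratio of the shuffled group is

$$\Phi_\theta=\mathbb E_\sigma\prod_{i\in G}\prod_{r=1}^n\Big(1+d_{\sigma(i)}\frac{D_\theta(X_r^i)}{P_0(X_r^i)}\Big),$$

where $\sigma$ is a uniform permutation of $G$. Direct calculation gives

$$\sum_{x=1}^6\frac{D_\theta(x)D_\vartheta(x)}{P_0(x)}=k(\theta-\vartheta),\qquad k(z)=\frac a{\bar p(1-\bar p)}+\frac{a^2\cos z}{2(1-a)}.$$

For complex $|z|\le1$ we have $|k(z)|\le2a/p_*+a\le\kappa$. Since $D_\theta$ has total mass zero, $\mathbb E_0[\Phi_\theta\Phi_\vartheta]=F(k(\theta-\vartheta))$, where

$$F(z)=\mathbb E_{\sigma,\tilde\sigma}\prod_{i\in G}(1+zd_{\sigma(i)}d_{\tilde\sigma(i)})^n=\sum_{A\subseteq G\times[n]}z^{|A|}\Big(\mathbb E_\sigma\prod_{(i,r)\in A}d_{\sigma(i)}\Big)^2$$

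and $\tilde\sigma$ is an independent copy of $\sigma$. So $F$ has nonnegative coefficients and $F(0)=1$.

Differentiate twice in each of $\theta$ and $\vartheta$, and set $\vartheta=\theta$. Cauchy's estimate for $F\circ k-1$ on the unit circle gives

$$\mathbb E_0[(\Phi''_\theta)^2]=(F\circ k)^{(4)}(0)\le24\,(F(\kappa)-1).$$

Because $|\kappa d_id_j|\le1$, we have $F(\kappa)\le\mathbb E_\sigma\exp(\sum_{i\in G}x_ix_{\sigma(i)})$. Because $32\gamma\le1$, convexity gives $e^{8x_i^2}-1\le32\gamma f_i$. Lemmas 4 and 5 now yield

$$F(\kappa)-1\le\omega(\gamma):=\exp\big(144\gamma+\tfrac e2(576\gamma)^2\big)-1 .$$

**Step 3: the Fisher information of a group.** For fixed data, $\theta\mapsto\Phi_\theta$ is smooth and periodic. It is either identically zero or everywhere positive, since a factor can vanish only at the points $5$ and $6$, where it does not depend on $\theta$. Data of the first kind never occur, and we omit them.

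In the positive case, integration by parts gives

$$\operatorname{av}\frac{\Phi'^4}{\Phi^2}=3\operatorname{av}\frac{\Phi'^2\,\Phi''}{\Phi}.$$

Two applications of Cauchy–Schwarz then give

$$\operatorname{av}\frac{\Phi'^2}{\Phi}\le\Big(\operatorname{av}\frac{\Phi'^4}{\Phi^2}\Big)^{1/2}\le3\big(\operatorname{av}\Phi''^2\big)^{1/2}.$$

Take $\mathbb E_0$ and use Jensen's inequality and Step 2. The average Fisher information of the group is at most $3\sqrt{24\,\omega(\gamma)}$.

**Step 4: testing.** The total Fisher information $\mathcal I(\theta)$ satisfies

$$\operatorname{av}\mathcal I\le4\gamma t+6t\sqrt{24\,\omega(\gamma)}\le t$$

once $\gamma$ is a small enough absolute constant. Let $q_\theta$ be the probability mass function of all the shuffled data. Then

$$\operatorname{TV}(q_\theta,q_{\theta+\varepsilon})^2\le\sum\big(\sqrt{q_{\theta+\varepsilon}}-\sqrt{q_\theta}\big)^2\le\frac\varepsilon4\int_\theta^{\theta+\varepsilon}\mathcal I(\vartheta)\,d\vartheta .$$

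Averaging gives $\operatorname{av}\operatorname{TV}(q_\theta,q_{\theta+\varepsilon})\le1/2$.

Now compare $\mathbf P^\theta$ with $\mathbf P^{\theta+\varepsilon}$. Under the identity matching, some component differs at one of the points $1,\dots,4$ by at least $\frac a8\sqrt2\sin(\varepsilon/2)\ge a\varepsilon/18$. Under any other matching, some component differs by at least $a$ at one of the points $l+4$. So $\operatorname{err}(\mathbf P^\theta,\mathbf P^{\theta+\varepsilon})\ge a\varepsilon/18$.

By the triangle inequality, no output has error below $a\varepsilon/36$ for both parameters. The two failure probabilities therefore sum to at least $1-\operatorname{TV}(q_\theta,q_{\theta+\varepsilon})$. Averaging over $\theta$ completes the proof. ∎

### 7.3 Estimation

#### 7.3.1 Proof of Proposition 1

We may assume that $\Lambda(t)>0$. For $u\in\mathcal V$, put $x_i(u)=\langle u,\mu_i\rangle^2$.

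**Step 1: finitely many sets $I$ suffice.** Define a norm on $\mathcal V$ by

$$N(u)^2=\max_I\frac{\sum_{i\in I}x_i(u)}{\psi_t(|I|)}.$$

Let $u=b^T\mathbf P$ have $\|u\|=1$, and set $v=(\langle u,P_j\rangle)_j$. Then $1=b^Tv\le\|v\|_2/\beta$ and $x_i(u)=m_i(v^T\pi_i)^2$. Since $m_i\ge n_i/4$, we get $N(u)^2\ge\beta^2\Lambda(t)/4$.

The unit sphere of $N$ has a $1/2$-net, in the norm $N$, with at most $5^L$ points. For each net point choose a set $I$ attaining the maximum. Let $\mathcal F$ be the resulting nonrandom family. By the triangle inequality for the seminorm attached to $I$, every $u\in\mathcal V$ with $\|u\|=1$ has some $I\in\mathcal F$ such that

$$\sum_{i\in I}x_i(u)\ge\frac{\beta^2\Lambda(t)}{16}\,\psi_t(|I|). \tag{9}$$

**Step 2: the noise.** Let $z_i=\|U_i-\mu_i\|^2$. The bias of $U_i$ has norm at most $1$ and its variance is at most $1$, so $\mathbb E\sqrt{z_i}\le2$. Changing one observation moves $U_i$ by at most $m_i^{-1/2}$. McDiarmid's inequality gives $\Pr(\sqrt{z_i}>2+r)\le e^{-2r^2}$. Since $z_i\le8+2(\sqrt{z_i}-2)_+^2$, it follows that $\mathbb Ee^{z_i/2}\le2e^4\le e^5$. So, for a fixed set $I$,

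$$\Pr\Big(\sum_{i\in I}z_i>10|I|+2y\Big)\le e^{-y}.$$

There are at most $e^{j(\ell_j-1)}$ sets of size $j$. Use $y=j\ell_j+\log(2/\delta)$ for each of them, and $y=\log(2\cdot5^L/\delta)$ for each member of $\mathcal F$. With probability at least $1-\delta$,

$$\sum_{i\in I}z_i\le B|I|\ell_{|I|}\ \text{ for all nonempty }I,\qquad\sum_{i\in I}z_i\le B|I|\ \text{ for all }I\in\mathcal F. \tag{10}$$

The rest of the proof is deterministic on this event.

**Step 3: the effect of ranking.** Relabel by rank and fix a unit vector $u\in\mathcal V$. Write $x_j=x_j(u)$ and

$$S_r=\sum_{j\le r}x_j,\qquad D=\frac1t\sum_jw_j(t)x_j .$$

Statement 1 of Lemma 2 gives

$$S_t\le Dt,\qquad S_r\le D\sqrt{tr}\,\ell_r\quad\text{for }t\le r\le M. \tag{11}$$

At stage $j$ of Algorithm 1, the scores sum to $\operatorname{tr}\big(\Sigma_j(\Sigma_j+\rho_j\mathrm{Id})^{-1}\big)$. The $L$ largest eigenvalues contribute at most $L$ to this trace, and the others at most $1$. So the deleted sample has score at most $(L+1)/j$. By Cauchy–Schwarz,

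$$\langle u,U_j\rangle^2\le\frac{L+1}j\Big(\sum_{i\le j}\langle u,U_i\rangle^2+\rho_j\Big).$$

By (10), the sum on the right is at most $2S_j+2Bj\ell_j$. By (7) and (10), $\rho_j\le1+Bj\ell_j\le2Bj\ell_j$. For $j>t$, (11) gives $S_j/j\le D\ell_j$. Since $x_j\le2\langle u,U_j\rangle^2+2z_j$, we conclude that

$$x_j\le4(L+1)(D+2B)\,\ell_j+2z_j\qquad\text{for }j>t. \tag{12}$$

**Step 4: summation.** Let $I\in\mathcal F$, $s=|I|$ and $R=\sqrt{Mt}/s$. We claim that

$$\sum_{i\in I}x_i\le33L(D+2B)\,\psi_t(s). \tag{13}$$

If $t\ge M$, the left side is at most $Dt$. If $t<M$ and $R\le1$, it is at most $S_M\le2D\sqrt{Mt}\le3D\psi_t(s)$, because $\log(1+R)\ge R\log2$.

In the remaining case, $t<M$ and $R>1$. Take $r=\max(t,s^2/t)\in[t,M]$. Then $\ell_r\le2+2\log R\le5\log(1+R)$. By (11), $S_r\le D(t+s\ell_r)$. Bound the members of $I$ with rank above $r$ by (12) and the second part of (10). This gives

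$$\sum_{i\in I}x_i\le D(t+s\ell_r)+4(L+1)(D+2B)s\ell_r+2Bs\le(4L+5)(D+2B)(t+s\ell_r).$$

Since $t+s\ell_r\le5\psi_t(s)$ and $5(4L+5)\le33L$, the claim follows.

Combining (9) and (13) gives $D\ge\beta^2\Lambda(t)/(528L)-2B$ for every unit $u\in\mathcal V$. ∎

#### 7.3.2 Proof of Proposition 2

All probabilities are conditional on the first blocks, so the ranks and weights are fixed. We drop the argument $t$ from $w_j$ and $g_j$. Write $H_t=\bar H_t+E_t$, where

$$\bar H_tf=\sum_j\langle g_j,f\rangle\mu_j\in\mathcal V,\qquad E_tf=\sum_j\langle g_j,f\rangle(W_j-\mu_j).$$

On $\mathcal V$ define $G_t=\sum_jw_j\,\mu_j\otimes\mu_j$, whose smallest eigenvalue is $\lambda(t)>0$, and $R_tu=\sum_jw_j\langle u,\mu_j\rangle(Y_j-\mu_j)$. For $u\in\mathcal V$,

$$\bar H_t^*u=\Gamma_t^{-1/2}(G_tu+R_tu),\qquad\operatorname{sv}_L(\bar H_t)=\min_{u\in\mathcal V,\ \|u\|=1}\|\bar H_t^*u\|. \tag{14}$$

**Step 1: moments.** Let $q_t=t^{-1}\sum_jw_j^2\|Y_j-\mu_j\|^2$. Lemma 2 gives $\mathbb Eq_t\le6$. With $\Sigma=\sum_jw_j^2Y_j\otimes Y_j$, fact (7) gives

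$$\sum_j\|g_j\|^2=\operatorname{tr}\big(\Sigma(t\,\mathrm{Id}+\Sigma)^{-1}\big)\le L+q_t.$$

The $W_j-\mu_j$ are centered, independent, and independent of the $g_j$. Hence $\mathbb E\|E_t\|_{\rm HS}^2\le L+6$, where HS denotes the Hilbert–Schmidt norm. Similarly, since $w_j\le1$,

$$\mathbb E\|R_tG_t^{-1/2}\|_{\rm HS}^2\le\sum_jw_j\|G_t^{-1/2}\mu_j\|^2=L.$$

Define $Z_t\ge1$ by $Z_t^2=1+q_t+\|E_t\|^2_{\rm HS}+\|R_tG_t^{-1/2}\|^2_{\rm HS}$. Then $\mathbb EZ_t^2\le2L+13$.

Next let

$$Z_t'=\sup_{\|f\|\le1}\|E_tf\|_{\mathcal S}=\sup_{S\in\mathcal S}\Big\|\sum_j(W_j-\mu_j)(S)\,g_j\Big\|.$$

Given the $Y_j$, let $\zeta$ be a standard Gaussian vector in the span of the $g_j$. Every $y$ in that span satisfies $\|y\|=\sqrt{\pi/2}\,\mathbb E|\langle\zeta,y\rangle|$. Move the supremum inside this expectation, and apply (8) with coefficient $\langle\zeta,g_j\rangle/\sqrt{m_j}$ for each observation in $W_j$. Jensen's inequality gives $\mathbb EZ_t'\le2K_0\sqrt{V(L+6)}$.

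**Step 2: when the test passes.** Suppose that $t\ge1$ and $\lambda(t)\ge64Z_t^2t$. Let $u\in\mathcal V$ be a unit vector, and put $y=\langle u,G_tu\rangle\ge\lambda(t)$. Then

$$\langle u,G_tu+R_tu\rangle\ge y-Z_t\sqrt y\ge y/2,\qquad\langle u,\Gamma_tu\rangle\le t+2y+2tq_t\le4y.$$

By (14) and Cauchy–Schwarz,

$$\|\bar H_t^*u\|\ge\frac{\langle u,G_tu+R_tu\rangle}{\langle u,\Gamma_tu\rangle^{1/2}}\ge\frac{\sqrt y}4\ge2Z_t\sqrt t.$$

Weyl's inequality gives $\operatorname{sv}_L(H_t)\ge2Z_t\sqrt t-Z_t\ge\sqrt t$.

**Step 3: when the test fails.** Suppose that $\lambda(t)\le t/4$ and $Z_t<\sqrt t/2$. In (14), take $u$ to be an eigenvector of $G_t$ with eigenvalue $\lambda(t)$. Since $\|\Gamma_t^{-1/2}\|\le t^{-1/2}$,

$$\operatorname{sv}_L(H_t)\le\frac{\lambda(t)+Z_t\sqrt{\lambda(t)}}{\sqrt t}+Z_t\le\frac{\sqrt t}4+\frac32Z_t<\sqrt t .$$

**Step 4: locating $\hat t$.** Put $z^2=(2L+13)/\delta$ and $c=(64z^2)^{-4}$. Since $ct^*\ge1$, the grid contains some $t_0\in(ct^*/2,ct^*]$. Lemma 2 gives $\lambda(t_0)\ge64z^2t_0$. By Step 2 and Markov's inequality, $t_0$ passes the test with probability at least $1-\delta$.

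For $t\ge256t^*$, Lemma 2 gives $\lambda(t)\le t/4$. By Step 3, the probability that any such grid point passes is at most

$$\sum_{t\ge256t^*}\frac{4(2L+13)}t\le\frac{8(2L+13)}{256\,t^*}\le\delta.$$

So $ct^*/2\le\hat t\le256t^*$ with probability at least $1-2\delta$.

This interval contains at most $1+\log_2(512/c)$ grid points. By Step 1 and Markov's inequality, there is $Z=Z(L,V,\delta)$ such that, with probability at least $1-\delta$, we have $\max(Z_t,Z_t')\le Z$ at all of them.

**Step 5: the map $T$.** Every $F\in\widehat{\mathcal V}$ equals $H_{\hat t}f$ for a unique $f$ in the span of the corresponding $L$ right singular vectors. This $f$ is linear in $F$, and $\|f\|\le\eta\|F\|$ because $\hat t$ passed the test. Set $TF=\bar H_{\hat t}f$. Then $F-TF=E_{\hat t}f$, which gives the inequality in (5). Each $W_j-\mu_j$ has total mass zero, which gives the equality. ∎

#### 7.3.3 Proof of Proposition 3

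Take $\eta_0\le\chi/(8Z)$. Then (5) gives $\|F\|\le2\|TF\|$, so $T$ is a bijection. The measures $Q_l^0=T^{-1}P_l$ are feasible and linearly independent, and $\operatorname{neg}(Q_l^0)\le2Z\eta$.

Let $\mathbf Q$ be any feasible tuple whose objective is at least that of $\mathbf Q^0$. Write $TQ_l=b_l^T\mathbf P$, and let $\mathbf B$ be the matrix with rows $b_l^T$. Its rows sum to $1$, and $\operatorname{vol}(\mathbf Q)=|\det\mathbf B|\operatorname{vol}(\mathbf Q^0)$. Comparing the two objectives gives

$$0\le\eta^{-1}\sum_l\operatorname{neg}(Q_l)^2\le\log|\det\mathbf B|+4LZ^2\eta. \tag{15}$$

**Step 1: $\mathbf B$ is nearly stochastic.** Let $\nu=\max_l\|b_l^-\|_1$. Then $\|b_l\|_1\le1+2\nu$ and $\|Q_l\|\le2(1+2\nu)$. Hadamard's inequality gives $\log|\det\mathbf B|\le2L\nu$.

Suppose that $\nu\ge\max(\tau,8Z\eta/\chi)$. For a row attaining $\nu$, (5) and (6) give

$$\operatorname{neg}(Q_l)\ge\chi\nu-2Z\eta(1+2\nu)\ge\chi\nu/4.$$

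Then (15) gives $\chi^2\nu^2/(16\eta)\le2L\nu+4LZ^2\eta\le3LZ\nu$. So in every case

$$\nu\le\max\{\tau,\ 48LZ\eta/\chi^2\}. \tag{16}$$

In particular, the tuples under consideration form a bounded subset of a finite-dimensional space. The objective is upper semicontinuous, so a maximizer exists.

**Step 2: $\mathbf B$ is nearly a permutation matrix.** Let $\gamma=8LZ^2\eta+4L\nu$. By (16) and $\tau\le1/(80L)$, we may decrease $\eta_0$ so that $\gamma\le1/10$. Note that $\nu\le\gamma/8$.

By (15), $|\det\mathbf B|\ge e^{-4LZ^2\eta}$. Hadamard's inequality then gives, for every $l$,

$$\|b_l\|_\infty\ge\frac{\|b_l\|_2^2}{\|b_l\|_1}\ge\frac{e^{-8LZ^2\eta}}{(1+2\nu)^{2L-1}}\ge1-\gamma .$$

Negative entries have size at most $\nu$. So $b_l$ has an entry of at least $1-\gamma$, in some position $\sigma(l)$. The vector $b_l-e_{\sigma(l)}$ sums to zero, and its negative part has $\ell^1$ norm at most $\gamma+\nu$. Therefore

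$$\|b_l-e_{\sigma(l)}\|_1\le2(\gamma+\nu)\le9\gamma/4.$$

Suppose that $\sigma(l)=\sigma(l')$ for some $l\ne l'$. Subtracting one of these rows from the other and using Hadamard's inequality gives $e^{-4LZ^2\eta}\le\frac92\gamma e^{2L\nu}$. This says that $1\le\frac92\gamma e^{\gamma/2}$, which is false for $\gamma\le1/10$. So $\sigma$ is a permutation.

Finally, (5) and (16) give

$$\|Q_l-P_{\sigma(l)}\|_{\mathcal S}\le\|b_l-e_{\sigma(l)}\|_1+2Z\eta(1+2\nu)\le9L\tau+C_0\eta,$$

with $C_0$ depending only on $L$, $Z$ and $\chi$. ∎
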